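\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\dv}{div}

\title{Safety without Data: A Near-$\sqrt n$ Actuation Lower Bound for Memoryless Feedback of Polynomial Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much actuation is needed to confine an unknown $2$nd-order system to the unit ball of $\R^n$, $n\ge3$, when the controller stores no data. The drift has norm at most one, the control matrix is an unknown state-dependent rotation with $1$-Lipschitz entries, and the initial position and velocity have norm at most $1/4$. We prove that a memoryless, time-varying feedback that is $\Lambda$-Lipschitz in the state and safe for all these plants has amplitude at least $c\sqrt n/\log^{3/2}(n\Lambda)$. For $Cn^4\le\Lambda\le e^n$, this is tight up to a factor of order $\log\Lambda$. In contrast, a controller that samples its own trajectory at a rate of order $n^{3/2}$ is safe with amplitude $8$ and gain $23$, whatever the dimension. The proof of the lower bound rotates the control matrix and adds a small drift so that the state is distributed exactly as if no force acted on it.
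\end{abstract}

\section{Introduction}

A safety controller for an unknown plant can either learn the dynamics or try to overpower them. The second option is attractive, since it needs no estimator, no storage, and no acceleration measurements. Actuators are limited, however, so the choice depends on how much additional input a controller needs when it does not learn.

We address this question for the systems
\begin{equation}\label{eq:sys}
\dot x_1=x_2,\qquad \dot x_2=f(x)+g(x)u,
\end{equation}
where $f$ and $g$ are unknown and the position $x_1\in\R^n$ must stay in a given set. Verginis, Djeumou, and Topcu \cite{VDT} give two solutions. The first estimates $g$ from samples of the current trajectory, and is safe under accuracy and controllability conditions on the estimate \cite[Th.~2]{VDT}. The second uses no data, but requires $g+g^\top$ to be positive definite \cite[Th.~4]{VDT}. The natural common improvement is a feedback $u(x,t)$ that needs neither data nor definiteness. We determine its cost on plants that are fully actuated and perfectly conditioned: $\|f\|\le1$, and $g$ is a rotation with $1$-Lipschitz entries.

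Our contributions are the following. Firstly, we prove that a safe feedback $u(x,t)$ of gain $\Lambda$ needs amplitude at least $c\sqrt n/\log^{3/2}(n\Lambda)$ (Theorem~\ref{th:lower}). The time dependence is unrestricted, so dither of any frequency is covered. In particular, a dimension-free amplitude requires gain $\exp(\Omega(n^{1/3}))$. The drift of the defeating plant may have a large Lipschitz constant, but for $\Lambda\le cn$ it can be taken to be zero. Secondly, we show that an analogous bound holds without a gain limit if the state is measured with a small error (Corollary~\ref{cor:noise}). Finally, we give two controllers for comparison. One uses no data and matches the lower bound up to a logarithmic factor when $Cn^4\le\Lambda\le e^n$ (Theorem~\ref{th:upper}). The other uses the same kind of samples as \cite{VDT} and has amplitude $8$ (Theorem~\ref{th:data}). On this class, discarding the learning layer therefore costs a factor $n^{1/2+o(1)}$ in actuation at large polynomial gain.

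\textbf{Related Work:}
Model-free barrier designs typically assume a definite control matrix, as does the recent higher-order design of \cite{Lanza}. The data-driven approach of \cite{VDT} has been continued in \cite{Mesbah}, which detects from data the sign with which each input acts on the barrier. Unknown control directions can also be handled without identification, through Nussbaum gains \cite{Nussbaum}, periodic switching functions \cite{Drakunov}, or extremum seeking \cite{SK}. These works give sufficient conditions for particular designs. They do not bound the performance of all memoryless laws.

Among negative results, \cite{KK} gives topological obstructions to safety, and \cite{CJ} gives lower bounds on stabilizing gains, both for a known plant. Chen and Hazan \cite{CH} prove that controlling an unknown discrete-time linear system has a cost exponential in the dimension. Their bound applies to learning controllers too, so it does not measure the value of data. Closest to our question is \cite{SHW}, which exhibits compact families of discrete-time linear systems that dynamic feedback stabilizes and no time-invariant static feedback does. That obstruction is already present in dimension one. In our setting, memoryless safe laws exist in every dimension, and the obstruction is the growth of their amplitude. We know of no earlier lower bound of this kind.

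Several tools are borrowed. Transporting a prescribed density by solving a divergence equation goes back to Moser \cite{Moser}. Our solution formula uses the Gaussian rotation of Maurey and Pisier \cite{Pisier}. Preserving a density through the motion of an auxiliary variable is the principle of deterministic thermostats \cite{Hoover}; here that variable is the control matrix. The two comparison controllers adapt the periodic switching of \cite{Drakunov} and the classical projection estimator \cite{GS}.

We set up the problem in Section~\ref{sec:pf} and build the cancellation mechanism in Section~\ref{sec:cancel}. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:end} lists what remains open.

\section{Problem Formulation}\label{sec:pf}

\subsection{Notation}
Throughout, $n\ge3$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the square root of the sum of the squared entries of an array. Further, $\langle A,B\rangle\coloneqq\operatorname{tr}(A^\top B)$, $Dv$ is the Jacobian of $v$, and $\mathsf e_1,\dots,\mathsf e_n$ is the standard basis. A \emph{Haar} matrix is a uniformly distributed element of the rotation group $\SO(n)$. The letter $C$ denotes positive absolute constants that may change from line to line.

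\subsection{Problem Setup}
Consider \eqref{eq:sys} with $x=(x_1,x_2)\in\R^{2n}$ and $u\in\R^n$. The safe set and the initial set are
\[
\mathcal C\coloneqq\{x_1:\|x_1\|\le1\},\qquad
\mathcal X_0\coloneqq\{x:\|x_1\|\le\tfrac14,\ \|x_2\|\le\tfrac14\}.
\]

\begin{assumption}\label{as:plant}
The maps $f$ and $g$ are continuously differentiable. For all $x$, it holds that $\|f(x)\|\le1$ and $g(x)\in\SO(n)$. Each entry $g_{k\ell}$ is $1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:law}
The law $u:\R^{2n}\times[0,\infty)\to\R^n$ is measurable in $t$. For some $U>0$ and $\Lambda\ge1$, it satisfies $\|u(x,t)\|\le U$ and $\|u(x,t)-u(x',t)\|\le\Lambda\|x-x'\|$ for all $x,x',t$.
\end{assumption}

We call $U$ the \emph{amplitude} and $\Lambda$ the \emph{gain}. A controller is \emph{safe} if $x_1(t)\in\operatorname{Int}(\mathcal C)$ for all $t\ge0$, all $x(0)\in\mathcal X_0$, and all plants satisfying Assumption~\ref{as:plant}.

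\begin{problem}
Determine $U^*(n,\Lambda)$, the infimum of the amplitudes of safe laws that satisfy Assumption~\ref{as:law} with gain $\Lambda$.
\end{problem}

Assumption~\ref{as:plant} excludes any loss of controllability, so the only difficulty is that the control directions are unknown. The Lipschitz bounds on $g$ are entrywise, as in \cite[Assumption~2]{VDT}. Unlike \cite{VDT}, we prescribe the size of $f$ and not its Lipschitz constant. Assumption~\ref{as:law} describes a controller that sees the current state and a clock. It excludes internal states, including hysteresis, since these record the past trajectory.

\section{On-the-fly Cancellation of the Feedback}\label{sec:cancel}

In this section we let the control matrix evolve together with the state, in such a way that a given feedback has no effect on the state distribution. For a vector field $a$ on $\R^n$, define
\[
\delta a(y)\coloneqq y^\top a(y)-\dv a(y).
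\]
This is the relative rate at which the flow of $a$ changes the standard Gaussian density. We cancel the divergence term with a drift, and what remains with a rotation of the control matrix.

We use the following concentration inequality \cite[Th.~5.17]{Meckes}. If $G$ is Haar and $\Phi:\SO(n)\to\R$ is $L$-Lipschitz with respect to $\|\cdot\|_F$, then
\begin{equation}\label{eq:conc}
\Pr\{\Phi(G)\ge\E\Phi(G)+s\}\le e^{-(n-2)s^2/(24L^2)},\qquad s>0.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $v:\R^n\to\R^n$ be smooth with bounded derivatives of all orders. Suppose that $\|v\|\le U$ and $\|Dv\|_F\le\Lambda$, where $U,\Lambda\ge1$. Let $Z$ be a standard Gaussian vector, let $y_\theta\coloneqq y\cos\theta+Z\sin\theta$, and define
\begin{equation}\label{eq:w}
w(y,G)\coloneqq\int_0^{\pi/2}\E_Z\big[Z\operatorname{tr}(G\,Dv(y_\theta))\big]\,d\theta,\qquad
B\coloneqq\E_Z[Zv(Z)^\top].
\end{equation}
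Then $\|B\|\le U$, and every matrix $G$ satisfies
\begin{equation}\label{eq:delta}
\delta(Gv+w)(y)=\langle G,\ yv(y)^\top-B\rangle.
\end{equation}
Moreover, for Haar $G$, every fixed $y$, and every $p\ge2$,
\begin{equation}\label{eq:moment}
\big(\E_G\|w(y,G)\|^p\big)^{1/p}\le CU(1+\log\Lambda)\sqrt{p/n}.
\end{equation}
\end{lemma}

\begin{proof}
Bessel's inequality for the orthonormal system $\{Z_k\}$ gives $\|B\|_F\le U$. Put $\phi\coloneqq\dv(Gv)=\operatorname{tr}(G\,Dv)$. Gaussian integration by parts gives
\[
\delta\,\E[Z\phi(y_\theta)]
=\E\big[(y\sin\theta-Z\cos\theta)^\top\nabla\phi(y_\theta)\big]
=-\frac{d}{d\theta}\E\phi(y_\theta),
\]
as well as $\E\phi(Z)=\langle G,B\rangle$. Hence $\delta w=\phi-\langle G,B\rangle$. Adding $\delta(Gv)=y^\top Gv-\phi$ proves \eqref{eq:delta}.

Next, write $w_k=\sum_{i,j}S_{kij}G_{ij}$, where $S=\int_0^{\pi/2}S^\theta\,d\theta$ and
\[
S^\theta_{kij}=\E[Z_k(\partial_iv_j)(y_\theta)]
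=\frac{1}{\sin\theta}\,\E[(Z_kZ_i-I_{ki})\,v_j(y_\theta)].
\]
Applied to the first expression, Bessel's inequality gives $\|S^\theta\|_F\le\Lambda$. Applied to the second, with the orthonormal system $\{Z_kZ_i\}_{k<i}\cup\{(Z_k^2-1)/\sqrt2\}_k$, it gives $\|S^\theta\|_F\le\sqrt2U/\sin\theta$. We split the integral at $\theta=1/\Lambda$ and use $\sin\theta\ge2\theta/\pi$ to obtain
\[
\|S\|_F\le1+\frac{\pi U}{\sqrt2}\log\frac{\pi\Lambda}{2}\le3U(1+\log\Lambda).
\]
For $n\ge3$, the entries of a Haar matrix are centered and uncorrelated, with variance $1/n$. Thus $\E_G\|w\|\le\|S\|_F/\sqrt n$. The map $G\mapsto\|w(y,G)\|$ is $\|S\|_F$-Lipschitz, so integrating \eqref{eq:conc} yields \eqref{eq:moment}.
\end{proof}

Lemma~\ref{lem:drift} says that a randomly rotated field is nearly incompressible. Up to logarithms, its compression is undone by a drift $\sqrt n$ times smaller than the field. The remainder in \eqref{eq:delta} is linear in $G$, and the next lemma expresses it as a divergence on $\SO(n)$.

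\begin{lemma}\label{lem:rot}
For every $\Xi\in\R^{n\times n}$, the field $G\mapsto G\Xi^\top G-\Xi$ is tangent to $\SO(n)$. Its divergence with respect to Haar measure is $(n-1)\langle G,\Xi\rangle$.
\end{lemma}

\begin{proof}
Equip $\SO(n)$ with the metric $\langle\cdot,\cdot\rangle$, whose volume is a multiple of Haar measure. The gradient of $\psi(G)\coloneqq\langle G,\Xi\rangle$ is the tangential projection $\frac12(\Xi-G\Xi^\top G)$. The field therefore equals $-2\operatorname{grad}\psi$. For $i<j$, let $A_{ij}\coloneqq(\mathsf e_i\mathsf e_j^\top-\mathsf e_j\mathsf e_i^\top)/\sqrt2$. The curves $e^{sA_{ij}}G$ are geodesics whose initial velocities form an orthonormal basis of the tangent space. Hence the Laplacian of $\psi$ is $\sum_{i<j}\langle A_{ij}^2G,\Xi\rangle=-\frac{n-1}{2}\psi$, which proves the claim.
\end{proof}

Let now $u$ satisfy Assumption~\ref{as:law} with $U\ge1$, and suppose that it is smooth with bounded derivatives of all orders. Define
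\[
b\coloneqq\frac{\mathsf e_1}{8},\quad
\sigma\coloneqq\frac1{16\sqrt n},\quad
\sigma_t\coloneqq\frac{\sigma}{\sqrt{1+t^2}},\quad
\mu\coloneqq\frac{b+tx_1}{1+t^2},\quad
y\coloneqq\frac{x_2-\mu}{\sigma_t}.
\]
For fixed $(t,x_1)$, put $v(y)\coloneqq u((x_1,\mu+\sigma_ty),t)$. Then $\|Dv\|\le\sigma\Lambda$, and hence $\|Dv\|_F\le\Lambda$. We consider two choices of $(w,B)$:
\begin{itemize}
\item[(i)] $w$ and $B$ are given by \eqref{eq:w};
\item[(ii)] $w\coloneqq0$ and $B\coloneqq Dv(y)^\top$.
\end{itemize}
In both cases \eqref{eq:delta} holds, and $\Xi\coloneqq yv(y)^\top-B$ does not depend on $G$. The auxiliary system on $\R^{2n}\times\SO(n)$ is
\begin{equation}\label{eq:aux}
\dot x_1=x_2,\qquad
\dot x_2=Gu(x,t)+w,\qquad
\dot G=\frac{G\Xi^\top G-\Xi}{(n-1)\sigma_t}.
\end{equation}

\begin{proposition}\label{prop:law}
Start \eqref{eq:aux} from $x(0)\sim\mathcal N((0,b),\sigma^2I)$ and an independent Haar matrix $G(0)$. For every $t\ge0$, the matrix $G(t)$ is Haar and independent of $x(t)$, and $x(t)$ has the distribution of the free motion $(x_1(0)+tx_2(0),x_2(0))$. Moreover, $y(t)$ is standard Gaussian.
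\end{proposition}

\begin{proof}
The vector field is smooth, $\dot x_2$ is bounded, and $\SO(n)$ is compact. Thus \eqref{eq:aux} generates a flow of diffeomorphisms. The free motion has density
\[
\rho(t,x)=(2\pi\sigma^2)^{-n}\exp\Big(-\frac{\|x_1-tx_2\|^2+\|x_2-b\|^2}{2\sigma^2}\Big),
\]
which satisfies $\partial_t\rho+\dv_{x_1}(\rho x_2)=0$ and $\nabla_{x_2}\rho=-\rho y/\sigma_t$. The second identity shows that $y$ is standard Gaussian under $\rho$. Together with \eqref{eq:delta} and Lemma~\ref{lem:rot}, it also gives
\[
\dv_{x_2}\big(\rho\,(Gu+w)\big)=-\frac{\rho}{\sigma_t}\langle G,\Xi\rangle=-\dv_G(\rho\dot G).
\]
Consequently, $\rho$ solves the Liouville equation of \eqref{eq:aux} with respect to the product of Lebesgue and Haar measure. It is therefore the joint density of $(x(t),G(t))$, and it does not depend on $G$.
\end{proof}

\section{Plant Design and Safety Limits}\label{sec:lower}

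We now prove the main result. Section~\ref{sub:amp} turns one trajectory of \eqref{eq:aux} into a time-invariant plant that defeats the feedback. Section~\ref{sub:noise} replaces the gain limit by a measurement error. We fix $T\coloneqq20$.

\subsection{Lower Bound on the Amplitude}\label{sub:amp}

A position coordinate that increases steadily can serve as a clock for the plant.

\begin{lemma}\label{lem:real}
Let $F:[0,T]\to\R^n$ and $G:[0,T]\to\SO(n)$ be continuously differentiable, with $\|F\|<1$ and $|\dot G_{k\ell}|<1/10$ for all $k,\ell$. Let $x$ be a continuous curve with $x(0)\in\mathcal X_0$, $\dot x_1=x_2$, and $\mathsf e_1^\top x_2>1/10$ on $[0,T]$. Then some plant satisfying Assumption~\ref{as:plant} has $f(x(t))=F(t)$ and $g(x(t))=G(t)$ on $[0,T]$. If $F\equiv0$, one can take $f\equiv0$.
\end{lemma}

\begin{proof}
Extend $F$ affinely, and $G$ along geodesics, to $C^1$ maps on $[-\varepsilon,T+\varepsilon]$. The strict bounds persist if $\varepsilon$ is small. The function $t\mapsto\mathsf e_1^\top x_1(t)$ has a continuous derivative larger than $1/10$. Its inverse therefore extends to a $C^1$ map $\tau:\R\to[-\varepsilon,T+\varepsilon]$ with $|\tau'|\le10$. Take $f(x)\coloneqq F(\tau(\mathsf e_1^\top x_1))$ and $g(x)\coloneqq G(\tau(\mathsf e_1^\top x_1))$.
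\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c\in(0,1)$ with the following property. Let $u$ satisfy Assumption~\ref{as:law}, and suppose that either
\begin{itemize}
\item[(i)] $U\le c\sqrt n/\log^{3/2}(n\Lambda)$, or
\item[(ii)] $U\le c\sqrt{n/\log n}$ and $\Lambda\le cn$.
\end{itemize}
Then, for some plant satisfying Assumption~\ref{as:plant} and some $x(0)\in\mathcal X_0$, the closed-loop trajectory obeys
\begin{equation}\label{eq:run}
\mathsf e_1^\top x_2(t)>\tfrac1{10},\qquad\|x_2(t)\|<\tfrac12,\qquad t\in[0,T].
\end{equation}
In particular, $x_1(T)\notin\mathcal C$, and $u$ is not safe. In case (ii), the plant can be chosen with $f\equiv0$.
\end{theorem}

\begin{proof}
Note that \eqref{eq:run} implies $\mathsf e_1^\top x_1(T)>2-1/4$. If $U\le1/400$, then $f=0$, $g=I$, and $x(0)=(0,\mathsf e_1/4)$ give \eqref{eq:run}. Otherwise, we replace $(U,c)$ by $(400U,400c)$ and may assume that $U\ge1$. In both cases (i) and (ii) we then have
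\[
1\le U\le c\sqrt{n/\log n}.
\]
In particular, $\sqrt{\log n/n}\le c$. The constants $C$ below do not depend on $c$, which we choose sufficiently small. In Steps 1--3 we assume that $u$ is smooth with bounded derivatives of all orders.

\emph{Step 1: Moment bounds.}
Run \eqref{eq:aux} as in Proposition~\ref{prop:law}, with the choice of $(w,B)$ that bears the number of the case. Either way, $\|B\|\le c\sqrt n$. Let $p\coloneqq2\log(n\Lambda)\ge2$. Since $G(t)$ is Haar and independent of $x(t)$, inequality \eqref{eq:moment} gives
\begin{equation}\label{eq:wp}
\E\|w(t)\|^p\le(Cc)^p,\qquad t\in[0,T].
\end{equation}
In case (ii) this is trivial.

Put $\zeta\coloneqq(x_2-b)/\sigma$. At each time, each of the vectors $\zeta$, $y$, and $G^\top y$ is standard Gaussian. On $[0,T]$ we have $1/\sigma_t\le C\sqrt n$, $\E\|x\|^2\le C$, and $\E\|\dot x_2\|^2\le Cn$. Differentiating the definitions and using \eqref{eq:aux}, we find
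\[
\|\dot\zeta\|+\|\dot y\|\le C\sqrt n\,(1+\|x\|+\|\dot x_2\|),\qquad
\|\dot G\|\le C(1+\|y\|).
\]
As $\E\|y\|^4\le Cn^2$, the time derivatives of $\zeta$, $y$, and $G^\top y$ all have second moment at most $Cn^2$.

Let $\chi$ be any of the following $2n+2$ scalar processes: a component of $y$, a component of $G^\top y$, the component $\mathsf e_1^\top\zeta$, or $\max\{\|\zeta\|-\sqrt n,0\}$. It is absolutely continuous, with $\E\dot\chi^2\le Cn^2$ for almost every $t$. Gaussian concentration gives $\Pr\{|\chi(t)|>s\}\le2e^{-s^2/2}$, so $\E[\chi^2e^{\chi^2/4}]\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sup}
\E\sup_{[0,T]}e^{\chi^2/8}
\le\E e^{\chi(0)^2/8}+\frac14\int_0^T\E\big[|\chi|e^{\chi^2/8}|\dot\chi|\big]\,dt\le Cn.
\end{equation}

\emph{Step 2: Selection of a trajectory.}
Consider the three conditions
\begin{equation}\label{eq:good}
\max_\chi\sup_{[0,T]}|\chi|\le C\sqrt{\log n},\qquad
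\Big(\int_0^T\|w\|^p\,dt\Big)^{1/p}\le Cc,\qquad
\|x_1(0)\|\le\tfrac14.
\end{equation}
Apply Markov's inequality to the sum of \eqref{eq:sup} over $\chi$, to the time integral of \eqref{eq:wp}, and to $\E\|x_1(0)\|^2=1/256$. For $C$ large enough, the conditions fail with probabilities at most $1/4$, $1/4$, and $1/16$. We can therefore fix a trajectory that satisfies all three.

For small $c$, the first condition gives $\mathsf e_1^\top x_2\ge0.12$ and $\|x_2-b\|\le1/8$ on $[0,T]$. Thus $\|x_2\|\le1/4$ and $x(0)\in\mathcal X_0$. Furthermore,
\[
G\Xi^\top G-\Xi=(Gu)(G^\top y)^\top-yu^\top-GB^\top G+B,
\]
so that, again for small $c$,
\[
|\dot G_{k\ell}|\le\frac{C}{\sqrt n}\big(U\sqrt{\log n}+\|B\|\big)\le Cc<\frac1{10}.
\]

\emph{Step 3: A uniformly small drift.}
So far $w$ is small only in an integral sense, and we remove its peaks by averaging. Let $h\coloneqq1/(100\Lambda)$, set $w(t)\coloneqq0$ for $t<0$, and define
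\[
\bar w(t)\coloneqq\frac1h\int_{t-h}^tw(s)\,ds,\qquad
d(t)\coloneqq\int_0^t(\bar w-w)\,ds=-\int_{t-h}^t\Big(1-\frac{t-s}{h}\Big)w(s)\,ds.
\]
Our choice of $p$ gives $h^{-1/p}\le10\sqrt e$. By H\"older's inequality and \eqref{eq:good}, the mean of $\|w\|$ over $[t-h,t]$ is then at most $Cc\le1/2$. Hence $\|\bar w\|\le1/2$ and $\|d\|\le h/2$.

Define $\tilde x_2\coloneqq x_2+d$ and $\tilde x_1\coloneqq x_1+\int_0^td\,ds$. Then $\tilde x(0)=x(0)$, $\|\tilde x-x\|\le11h$, and
\[
\dot{\tilde x}_1=\tilde x_2,\qquad
\dot{\tilde x}_2=F_0+Gu(\tilde x,t),\qquad
F_0\coloneqq\bar w+G\big(u(x,t)-u(\tilde x,t)\big).
\]
The function $F_0$ is continuous, and it vanishes in case (ii). On $[0,T]$,
\begin{equation}\label{eq:slack}
\|F_0\|\le0.61,\qquad
\mathsf e_1^\top\tilde x_2\ge0.115,\qquad
\|\tilde x_2\|\le0.255,\qquad\|\tilde x\|\le7.
\end{equation}

\emph{Step 4: General laws and the plant.}
Let $u$ now satisfy only Assumption~\ref{as:law}, and extend it by zero to $t<0$. Its mollifications $u^\varepsilon$ in $(x,t)$ have the same bounds $U,\Lambda$ and bounded derivatives of all orders. For each $x$, they converge to $u(x,\cdot)$ in $L^1[0,T]$. By the common Lipschitz bound and a finite net, we can choose $\varepsilon$ such that
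\[
\int_0^T\sup_{\|x\|\le7}\|u^\varepsilon(x,t)-u(x,t)\|\,dt\le\kappa\coloneqq\frac{e^{-(1+\Lambda)T}}{400}.
\]
Apply Steps 1--3 to $u^\varepsilon$ to obtain $F_0$, $G$, and $\tilde x$. Choose a polynomial $F$ with $\|F-F_0\|\le\kappa/T$ on $[0,T]$, taking $F=0$ in case (ii). By Gr\"onwall's inequality, the solution of
\[
\dot x_1=x_2,\qquad\dot x_2=F(t)+G(t)u(x,t),\qquad x(0)=\tilde x(0)
\]
stays within $2\kappa e^{(1+\Lambda)T}=0.005$ of $\tilde x$. In view of \eqref{eq:slack}, it satisfies \eqref{eq:run}. Lemma~\ref{lem:real} provides a plant for which it is the unique closed-loop solution.
\end{proof}

Theorem~\ref{th:lower} describes more than a marginal violation. The state crosses the safe set without the feedback ever reducing its forward speed to $1/10$. In case (i), the Lipschitz constant of $f$ depends on the feedback. In case (ii), the designer may be told $f$ and all the Lipschitz constants required in \cite{VDT}.

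\begin{remark}[Unbounded barrier laws]
Laws built on reciprocal barriers are unbounded near $\partial\mathcal C$. Suppose that such a law is defined, and obeys the bounds of Theorem~\ref{th:lower}, on the convex set $\{\|x_1\|\le R,\ \|x_2\|\le1/2\}$, where $1/4<R<1$. Compose it with the projection onto this set and apply the theorem. By \eqref{eq:run}, the original law lets some trajectory reach $\|x_1\|=R$ with forward speed above $1/10$. The bound thus also applies to maintaining a safety margin.
\end{remark}

\subsection{Unrestricted Gain with Measurement Errors}\label{sub:noise}

A very large gain helps only if the state is measured very accurately.

\begin{corollary}\label{cor:noise}
Let $\eta\in(0,1]$, and let $u$ be continuous and locally Lipschitz in $x$, uniformly on bounded time intervals. Suppose that
\[
\|u\|\le U\le\frac{c\sqrt n}{8\log^{3/2}(n/\eta)}.
\]
Then there are a plant satisfying Assumption~\ref{as:plant}, a state $x(0)\in\mathcal X_0$, and a measurable error $\|\nu(t)\|\le\eta$ for which the input $u(x(t)+\nu(t),t)$ leads to $x_1(T)\notin\mathcal C$.
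\end{corollary}

\begin{proof}
Let $\bar u(x,t)$ be the mean of $u(x+\nu,t)$ over $\|\nu\|\le\eta$. This ball has surface-to-volume ratio $2n/\eta$, so $\bar u$ has gain at most $2nU/\eta\le\Lambda\coloneqq2n^{3/2}/\eta$. Since $n\Lambda\le(n/\eta)^4$, Theorem~\ref{th:lower}(i) gives a plant and a trajectory under $\bar u$ with $\|x_1(T)\|>1$.

We use the relaxation theorem \cite[Sec.~10.4]{AF} in the following form. Let $\Psi(x,t,\nu)$ be continuous, locally Lipschitz in $x$ uniformly in $(t,\nu)$, and of linear growth, with $t\in[0,T]$ and $\nu$ in a compact set. Then every solution of $\dot x\in\operatorname{conv}\{\Psi(x,t,\nu)\}_\nu$ is a uniform limit of solutions of $\dot x=\Psi(x,t,\nu(t))$ with measurable $\nu$ and the same initial state. Take $\Psi=(x_2,\ f(x)+g(x)u(x+\nu,t))$. The trajectory under $\bar u$ solves the convexified inclusion, and every sufficiently close approximation also has $\|x_1(T)\|>1$.
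\end{proof}

\section{Safe Control with and without Data}\label{sec:upper}

This section shows that Theorem~\ref{th:lower} is nearly tight and that data remove the obstruction. Both controllers regulate $z\coloneqq x_1+x_2$. Write $r\coloneqq\|z\|$, so that $r(0)\le1/2$.

Since $\dot x_1=-x_1+z$, we have $\|x_1\|\le3/4$ and $\|x_2\|\le3/2$ until $r$ first reaches $3/4$. To prove safety, it therefore suffices to exclude an \emph{excursion}. By this we mean an interval $[t_a,t_b]$ on which $r\ge1/2$, where $r(t_a)=1/2$ and $t_b$ is the first time at which $r=3/4$. On an excursion, define the unit vectors $\hat z\coloneqq z/r$ and $a\coloneqq g(x)^\top\hat z$. If $\|u\|\le U$, then $\|\dot x\|,\|\dot z\|\le U+3$, and
\begin{equation}\label{eq:exc}
\dot r\le3+a^\top u,\quad
\|\dot{\hat z}\|\le2(U+3),\quad
\|\dot g\|_F\le n(U+3),\quad
\|\dot a\|\le(n+2)(U+3).
\end{equation}

\subsection{Data-free Control Design}

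The first law cycles through a list of directions as $r+t$ grows. It cannot advance past a direction that pushes the state inward.

\begin{theorem}\label{th:upper}
For every integer $q\in[1,n]$, there is a safe law satisfying Assumption~\ref{as:law} with $U\le30\sqrt{n/q}$ and $\Lambda\le C3^qn^{7/2}$. Consequently, for some absolute constant $C_0$ and all $C_0n^4\le\Lambda\le e^n$,
\begin{equation}\label{eq:main}
\frac{\sqrt n}{C_0\log^{3/2}\Lambda}\le U^*(n,\Lambda)\le\frac{C_0\sqrt n}{\log^{1/2}\Lambda}.
\end{equation}
\end{theorem}

\begin{proof}
Split the coordinates into $\lceil n/q\rceil\le2n/q$ blocks of size at most $q$. In each block, take a maximal set of unit vectors with mutual distances larger than one. Comparing volumes shows that it has at most $3^q$ elements. By maximality, every unit vector of the block has inner product at least $1/2$ with one of them. List all these vectors as $\xi_1,\dots,\xi_M$, where $M\le n3^q$. Every unit vector $a\in\R^n$ has a block of norm at least $\sqrt{q/(2n)}$, so
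\[
\min_ja^\top\xi_j\le-\alpha,\qquad\alpha\coloneqq\sqrt{q/(8n)}.
\]
Let $\gamma$ be the $M$-periodic, piecewise linear interpolation of $\gamma(j)=\xi_j$, and set
\[
U\coloneqq\frac{10}{\alpha},\quad
h\coloneqq\frac{\alpha}{2(n+2)(U+3)},\quad
\varphi\coloneqq\frac Mh(r+t),\quad
u\coloneqq U\gamma(\varphi).
\]
The gain is at most $2\sqrt2UM/h\le C3^qn^{7/2}$.

Let $t'$ belong to an excursion. Choose an integer $j\in(\varphi(t'),\varphi(t')+M]$ with $a(t')^\top\gamma(j)\le-\alpha$. By \eqref{eq:exc}, $a^\top\gamma(j)\le-\alpha/2$ on $[t',\min\{t'+h,t_b\}]$. At any time in this interval with $\varphi=j$, we would have $\dot r+1\le4-U\alpha/2<0$. Thus $\varphi$ cannot reach $j$ from below, and
\[
r(t)\le r(t')+h-(t-t')
\]
on the interval. Applying this at $t'=t_a,t_a+h,\dots$ gives $r(t_b)\le1/2+h<3/4$, a contradiction.

The upper bound in \eqref{eq:main} follows with $q=\lfloor\log\Lambda/(8\log3)\rfloor$. The lower bound is Theorem~\ref{th:lower}(i).
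\end{proof}

\subsection{Learning-based Control Design}

Let $\Delta\coloneqq10^{-3}n^{-3/2}$ and $t_i\coloneqq i\Delta$. As in \cite{VDT}, the sample $(x(t_i),\dot x(t_i),u(t_i))$ is available at time $t_{i+1}$; derivatives are taken from the right. Let $\Pi$ be the Frobenius-norm projection onto the convex set $\{A:\|A\|\le1\}$, and put $\hat g^0\coloneqq0$. Take a polar decomposition $\hat g^i=H_iQ_i$, with $Q_i$ orthogonal and $0\preceq H_i\preceq I$. The controller is
\begin{subequations}\label{eq:learn}
\begin{align}
u&\coloneqq-8Q_i^\top z/\max\{r,\tfrac12\},\qquad t\in[t_i,t_{i+1}),\\
\hat g^{i+1}&\coloneqq\Pi\Big(\hat g^i+\big(\tfrac18\dot x_2(t_i)-\hat g^iv_i\big)v_i^\top\Big),\qquad v_i\coloneqq\tfrac18u(t_i).
\end{align}
\end{subequations}

\begin{theorem}\label{th:data}
The controller \eqref{eq:learn} is safe. Its amplitude is $8$, and its gain on each sampling interval is at most $16\sqrt2<23$.
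\end{theorem}

\begin{proof}
The map $z\mapsto z/\max\{r,1/2\}$ is the projection of $2z$ onto the unit ball, which gives the amplitude and the gain.

Let $[t_i,t_{i+1}]$ lie in an excursion, so that $\|v_i\|=1$. Put $g_i\coloneqq g(x(t_i))$, $E_i\coloneqq\hat g^i-g_i$, and $\epsilon_i\coloneqq\|E_iv_i\|$. Before projection, the new estimate differs from $g_i$ by $E_i(I-v_iv_i^\top)+f(x(t_i))v_i^\top/8$. Since $\Pi$ is nonexpansive and fixes $g_i$,
\[
\|\hat g^{i+1}-g_i\|_F^2\le\|E_i\|_F^2-\epsilon_i^2+\tfrac1{64}.
\]
Replacing $g_i$ by $g_{i+1}$ increases the left side by $2\langle\hat g^{i+1},g_i-g_{i+1}\rangle\le22n^{3/2}\Delta$, in view of \eqref{eq:exc}. Hence
\begin{equation}\label{eq:err}
\|E_{i+1}\|_F^2\le\|E_i\|_F^2-\epsilon_i^2+\tfrac1{16}.
\end{equation}

At time $t_i$ we have $\hat g^iv_i=-H_i\hat z$, and $\|H_i-I/2\|\le1/2$. Therefore $\|g_iv_i+\hat z/2\|\le1/2+\epsilon_i$. Squaring and using $\|g_iv_i\|=1$ gives
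\[
\hat z^\top g_iv_i\le-1+\epsilon_i+\epsilon_i^2\le-\tfrac34+2\epsilon_i^2.
\]
Thus $a^\top u\le-6+16\epsilon_i^2$ at $t_i$. By \eqref{eq:exc}, this quantity varies by at most $88(n+4)\Delta<1$ on $[t_i,t_{i+1})$. It follows that $\dot r\le-2+16\epsilon_i^2$ there.

Combined with \eqref{eq:err}, this shows that $r(t_i)+16\Delta\|E_i\|_F^2$ decreases over every complete sampling interval of the excursion. We always have $\|E_i\|_F^2\le4n$, and the incomplete intervals at the two ends add at most $22\Delta$ to $r$. Hence $r(t_b)\le1/2+(64n+22)\Delta<3/4$, a contradiction.
\end{proof}

The proof does not need $\hat g^i$ to converge to $g$. Whenever the input points in a poor direction, the corresponding sample reduces the estimation error by a definite amount. A memoryless law has no way to retain that progress.

\section{Conclusion and Future Work}\label{sec:end}

For the plants of Assumption~\ref{as:plant}, safety without data and without a definite control matrix requires amplitude $n^{1/2+o(1)}$ at large polynomial gain, whereas amplitude $8$ suffices with on-the-fly samples. Three questions remain open. The bounds in \eqref{eq:main} differ by a factor of order $\log\Lambda$; at amplitude $30$, they place the least gain between $\exp(\Omega(n^{1/3}))$ and $\exp(O(n))$. For gains above $cn$, we do not know whether the lower bound survives a fixed Lipschitz bound on $f$. Finally, our argument treats controllers that store nothing, and does not determine how many samples are needed to remove the dimension factor.

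\end{document}
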